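# An Entropy Power Inequality for the Conditional Vendi Score: Exact Limits of Prompt-Aware Diversity Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional-Vendi score is designed to remove prompt-induced diversity from the Vendi score, using one generation per prompt. We determine how much it can remove. Our main result is a sharp entropy power inequality for the von Neumann entropy of a product of kernels. For outputs in $\mathbb R^d$ compared by a Gaussian kernel, it bounds Conditional-Vendi from below in terms of the differential entropy of the outputs and the Vendi score of the prompts. It holds for every generator and every prompt kernel. For Gaussian outputs with any nonsingular covariance, we find the exact optimum and show that a Gaussian prompt kernel attains it. The score tends to the true per-prompt diversity as the prompt bandwidth shrinks, but recognizing a deterministic generator can require a prompt Vendi score exponential in $d$. We also prove a finite-sample counterpart for the cosine output kernel. On $n$ spherical samples, no prompt kernel separates a generator that copies its prompt from one that ignores it by more than a factor $O(\log n)$, although their true diversities are $1$ and $d$.

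## 1 Introduction

The outputs of a prompt-guided generative model vary because the prompts vary and because the model is random. The second source can be measured by generating many outputs for each prompt (Astolfi et al., 2024; Kannen et al., 2024), which is expensive. Jalali et al. (2026) proposed the *Conditional-Vendi* score as an alternative that needs only one output per prompt. It divides the Vendi score (Friedman and Dieng, 2023) of the prompt–output pairs by that of the prompts.

The score is useful to the extent that this division removes the contribution of the prompts. Jalali et al. support it with an analysis of prompts that form tight, well-separated clusters. For general prompt distributions, the basic question was left open: *how much prompt-induced diversity remains in the score, and which prompt kernel leaves the least?*

A prompt kernel that resolves finer differences can remove more. It also raises the Vendi score of the prompts, and the empirical Vendi score of $n$ prompts is at most $n$. The prompt Vendi score is therefore the natural budget.

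We determine the trade-off between this budget and the diversity that remains. Define the *Vendi power* $\mathcal P=G^{-1}(\frac1d\log\mathrm{Vendi})$, for the explicit function $G$ in (2). We prove that

$$\mathcal P(X,T)\;\ge\;\mathcal P(T)+\frac{N(X)}{\sigma^2},$$

where $N(X)$ is Shannon's entropy power of the outputs and $\sigma$ is the output bandwidth. The right side does not depend on how outputs are paired with prompts, so it applies equally to a generator with no randomness. Equality holds for isotropic Gaussian prompts, a generator that copies them, and a Gaussian prompt kernel.

For example, take isotropic Gaussian outputs in dimension $768$ with Vendi score $300$, and any prompt kernel with Vendi score at most $25{,}000$. A deterministic generator has true diversity $1$, yet its population Conditional-Vendi score exceeds $76$.

We make the following contributions:

- We prove a sharp entropy power inequality for Vendi scores, valid in every dimension and for all prompt kernels (Theorem 1).
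- For every nondegenerate Gaussian output law, we find the smallest Conditional-Vendi score that a given budget allows, and a kernel that attains it (Theorem 2).
- We show that the score recovers per-prompt diversity in the limit, and that the required budget can be exponential in the dimension (Proposition 1 and Corollary 1).
- We show that for incoherent outputs, the empirical score is nearly determined by the prompts alone (Theorem 3).

## 2 Related Work

**Kernel entropy and diversity scores.** Giraldo et al. (2014) defined joint and conditional entropies through Hadamard products. Bach (2022) related kernel entropies to Shannon entropies by smoothing, and we use his measurement argument in Proposition 1. Ospanov and Farnia (2025), Jalali et al. (2026) and Farnia et al. (2026) compare empirical scores with their population values. Our main theorems instead compare the population value with the quantity it is meant to measure. Wu and Farnia (2026) apply the conditional score to language models, and Ospanov et al. (2025) propose a different prompt-aware score based on Schur complements.

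**Entropy power inequalities.** The classical inequality is due to Shannon (1948) and Stam (1959). Quantum versions include those of König and Smith (2014), Huber et al. (2017) and De Palma and Huber (2018). These compare exponentials of entropies, as does our weaker Corollary 1(b). Theorem 1 instead inverts the exact Gaussian entropy function, which matters because the entropy per dimension is small in diversity evaluation. In this respect it resembles the entropy photon-number inequality proposed by Guha et al. (2008) and the one-mode theorem of De Palma et al. (2017), which concern different operations. Classical inequalities do not automatically survive quantum conditioning (Fanizza, 2026; Sun, 2026).

**Estimation and information.** Our proof builds on the I-MMSE identity of Guo et al. (2005), its use for entropy power by Verdú and Guo (2006), and the single-crossing property of Guo et al. (2011). Lemma 3 is a form of the quantum de Bruijn identity of König and Smith (2014). Our estimation errors extend that of Personick (1971), using quadratic forms studied by Lesniewski and Ruskai (1999). The main new step is the comparison across this family of errors in Proposition 2.

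## 3 Preliminaries

### 3.1 Scores and their target

Let $T$ be a prompt and $X\in\mathbb R^d$ the embedding of the output. All kernels are normalized, with measurable unit-norm feature maps into separable real Hilbert spaces. Let $C_T=\mathbb E[\phi_T\phi_T^\top]$ and $C_X=\mathbb E[\phi_X\phi_X^\top]$, and define $C_{X,T}$ in the same way from $\phi_X\otimes\phi_T$. A subscript $|W$ replaces the expectation by the conditional expectation given $W$. Logarithms are natural.

With $H(C)=-\mathrm{Tr}\,C\log C$, put $\mathrm{Vendi}(T)=e^{H(C_T)}$, and likewise for $X$ and $(X,T)$. The Conditional-Vendi and Information-Vendi scores are

$$\mathrm{CV}=\frac{\mathrm{Vendi}(X,T)}{\mathrm{Vendi}(T)},\qquad \mathrm{IV}=\frac{\mathrm{Vendi}(X)}{\mathrm{CV}}.$$

For $n$ pairs with kernel matrices $K_T$ and $K_X$, the empirical score satisfies
$$\log\widehat{\mathrm{CV}}=H(\tfrac1nK_X\odot K_T)-H(\tfrac1nK_T).$$

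The *model-induced diversity* is the geometric mean of the per-prompt Vendi scores:

$$\mathrm{Div}=\exp\mathbb E\,H(C_{X|T}).\tag{1}$$

It equals $1$ for a deterministic generator and $\mathrm{Vendi}(X)$ for a generator that ignores its prompt.

### 3.2 Entropy power and Vendi power

The entropy power of $X$ is $N(X)=e^{2h(X)/d}/(2\pi e)$, where $h$ is differential entropy. It is $0$ if $X$ has no density, and it is $V$ if $X\sim\mathcal N(0,VI_d)$.

For $v\ge0$, let $z\ge0$ solve $z(z+1)=v$, and define

$$G(v)=(z+1)\log(z+1)-z\log z=\frac12\int_0^1\log\Bigl(1+\frac{v}{u(1-u)}\Bigr)\mathrm du.\tag{2}$$

The two expressions agree because $u(1-u)+v=(u+z)(1-u+z)$. The function $G$ is an increasing concave bijection of $[0,\infty)$.

Under $\mathcal N(0,V)$, the kernel $e^{-(x-x')^2/2\sigma^2}$ has eigenvalues $z^k/(z+1)^{k+1}$ for $k\ge0$, where $z(z+1)=V/\sigma^2$ (Rasmussen and Williams, 2006, Section 4.3.1). Hence

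$$X\sim\mathcal N\bigl(0,\mathrm{diag}(V_1,\dots,V_d)\bigr)\quad\Longrightarrow\quad\log\mathrm{Vendi}(X)=\sum_jG(V_j/\sigma^2).\tag{3}$$

We define the Vendi power by $\mathcal P(\cdot)=G^{-1}\bigl(\frac1d\log\mathrm{Vendi}(\cdot)\bigr)$, where $d$ is always the output dimension.

## 4 An Entropy Power Inequality for Conditional-Vendi

This section uses the following assumption. All proofs are in the Appendix.

**Assumption 1.** The output kernel is $\exp(-\|x-x'\|^2/2\sigma^2)$, and both $\mathbb E\|X\|^2$ and $\mathrm{Vendi}(T)$ are finite.

**Consistency.** The population score never underestimates its target, and it reaches the target in the limit.

**Proposition 1.** *For every prompt kernel, $\mathrm{CV}\ge\mathrm{Div}$. If $T$ is a Euclidean random vector with finite second moment and the prompt kernel is Gaussian with bandwidth $\tau$, then $\mathrm{CV}\to\mathrm{Div}$ as $\tau\to0$.*

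**The main inequality.** The next theorem limits how quickly any family of kernels can approach the target.

**Theorem 1.** *For every joint law of $(T,X)$ and every prompt kernel,*

$$\mathcal P(X,T)\ \ge\ \mathcal P(T)+\frac{N(X)}{\sigma^2}.$$

*Equivalently, with $b=\mathcal P(T)$ and $v=N(X)/\sigma^2$,*

$$\log\mathrm{CV}\ \ge\ d\,\bigl[G(b+v)-G(b)\bigr].\tag{4}$$

*Equality holds if $X=T$ is an isotropic Gaussian vector and the prompt kernel is Gaussian with any bandwidth.*

The right side of (4) decreases in $b$, so an upper bound on $\mathrm{Vendi}(T)$ suffices. For a deterministic generator, all of $\log\mathrm{CV}$ is bias.

**Corollary 1.** *Let $\kappa=dN(X)/\sigma^2$.*

*(a) We have $\log\mathrm{Vendi}(X)\ge dG(N(X)/\sigma^2)$. Thus isotropic Gaussians minimize the Vendi score among laws with a given differential entropy.*

*(b) We have $\mathrm{Vendi}(X,T)^{2/d}\ge\mathrm{Vendi}(T)^{2/d}+e^2N(X)/\sigma^2$. In particular, for $0<\epsilon\le d/2$,*

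$$\log\mathrm{CV}\le\epsilon\quad\Longrightarrow\quad\mathrm{Vendi}(T)\ge(2\kappa/\epsilon)^{d/2}.$$

*(c) Let $X$ be isotropic Gaussian, and let $d\to\infty$ with $\kappa,q>0$ fixed and $\mathrm{Vendi}(T)\le d^q$. Then $\mathrm{Vendi}(X)\sim(ed/\kappa)^\kappa$, whereas*

$$\limsup_{d\to\infty}\mathrm{IV}\le\frac{(\kappa+q)^{\kappa+q}}{\kappa^\kappa q^q}.$$

*This constant is attained.*

Keeping $\kappa$ fixed corresponds to choosing the bandwidth proportional to the typical distance between outputs. In part (c), the total diversity grows polynomially in $d$. The score attributes only a bounded factor of it to the prompts, even when they cause all of it.

**Anisotropic outputs.** When the outputs vary more in some directions than in others, the budget must be divided among the directions.

**Theorem 2.** *Write $X=(X^1,\dots,X^d)$ in any orthonormal basis, and put*

$$v_j=\frac{\exp\bigl(2h(X^j\mid X^1,\dots,X^{j-1})\bigr)}{2\pi e\,\sigma^2}.$$

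*If $\log\mathrm{Vendi}(T)\le B$, then*

$$\log\mathrm{CV}\ \ge\ \min\Bigl\{\sum_j\bigl[G(b_j+v_j)-G(b_j)\bigr]\ :\ b_j\ge0,\ \sum_jG(b_j)\le B\Bigr\}.$$

*If $X$ is a nondegenerate Gaussian vector written in its principal axes, then for every $B\ge0$ the bound is attained by $T=X$ and a Gaussian prompt kernel with one bandwidth, possibly infinite, per coordinate.*

## 5 Conditional-Vendi at Finite Sample Sizes

Theorems 1 and 2 concern population scores. One might hope to avoid them by using a prompt kernel so fine that the empirical score has not converged. The next result rules this out for incoherent outputs.

Let the outputs be unit vectors, and let the output kernel be $\sum_{\ell\ge0}p_\ell\langle x,x'\rangle^\ell$ for a probability vector $p$ with Shannon entropy $H(p)$. The cosine kernel has $p_1=1$. For the Gaussian kernel, $p$ is Poisson with mean $1/\sigma^2$.

**Theorem 3.** *Suppose $|\langle x_i,x_j\rangle|\le\mu$ for all $i\ne j$. Let $K_T$ be any positive semidefinite matrix with unit diagonal and nonzero eigenvalues $\lambda_j$. Define*

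$$\Lambda(K_T)=\sum_\ell p_\ell\sum_j\frac{\lambda_j}{n}\log\min\{\lambda_j,d^\ell\}.$$

*Then*

$$-\sum_\ell p_\ell\log\bigl(1+(d\mu^2)^\ell\bigr)\ \le\ \log\widehat{\mathrm{CV}}-\Lambda(K_T)\ \le\ H(p)+\frac1e.$$

The quantity $\Lambda(K_T)$ does not involve the outputs.

**Corollary 2.** *Draw $n\ge2$ independent uniform prompts on the unit sphere of $\mathbb R^d$, and use the cosine output kernel. Compare the generator $X=T$, which has $\mathrm{Div}=1$, with the generator that returns an independent uniform vector, which has $\mathrm{Div}=d$. With probability at least $1-2/n$, simultaneously for all prompt kernels, their empirical scores differ by a factor of at most $e^{1/e}(1+6\log n)$.*

Both scores can therefore be accurate to within a constant factor only if $n=e^{\Omega(d)}$. This limitation belongs to the score: a least-squares fit distinguishes the two generators from $d+1$ pairs.

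## 6 Numerical Illustration

The table evaluates (4) for isotropic Gaussian outputs with $d=768$ and $\mathrm{Vendi}(X)=300$. Each entry is the smallest population score that any prompt kernel within the budget can assign to the generator $X=T$, whose true diversity is $1$. The values are rounded evaluations of the formula, not experiments.

| Budget for $\mathrm{Vendi}(T)$ | $1$ | $100$ | $25{,}000$ | $10^9$ | $10^{100}$ |
|---|---|---|---|---|---|
| Smallest possible $\mathrm{CV}$ | $300$ | $124$ | $77$ | $45$ | $4.7$ |

## 7 Conclusion and Limitations

Conditional-Vendi recovers model-induced diversity in the limit, and a sharp entropy power inequality governs the cost of approaching that limit. When prompts move the outputs in many directions, the cost is exponential for every prompt kernel.

The exact results require a Gaussian output kernel. They say nothing for discrete output laws, and they do not contradict the cluster analysis of Jalali et al. (2026). A biased score may also still rank generators correctly. We have not measured the conditional entropies in Theorem 2 on real embeddings, and we have not treated the truncated or order-2 scores. Finding the sharp inequality for other shift-invariant output kernels remains open.

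## Appendix A: Proofs for Section 4

### A.1 Standard Facts and Formal Statement

We use the following facts about density operators (Ohya and Petz, 1993).

- The entropy $H$ is concave, lower semicontinuous in trace norm, and subadditive on tensor products. It does not decrease when off-diagonal blocks are deleted. It satisfies $H(\sum p_\ell\rho_\ell)\le\sum p_\ell H(\rho_\ell)+H(p)$.
- The relative entropy $D$ is lower semicontinuous, and it does not increase under a partial trace or a measurement. If $H(C)<\infty$, then $\mathbb E\,D(C_{|W}\|C)=H(C)-\mathbb E\,H(C_{|W})$.

By the second item, any two feature maps $F,F'$ with finite entropies satisfy

$$H(C_{F,F'})-H(C_F)\ \ge\ \mathbb E\bigl[H(C_{F,F'|W})-H(C_{F|W})\bigr].\tag{5}$$

A Gaussian kernel has finite entropy under any law with finite second moment. Indeed, it has features $e^{-\|x\|^2/2\sigma^2}(x/\sigma)^\alpha/\sqrt{\alpha!}$, indexed by $\alpha\in\mathbb N^d$. The diagonal of $C_X$ is then a law on $\mathbb N^d$ with finite mean, and hence with finite entropy. So all von Neumann entropies below are finite.

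Let $\nu$ be the law of $y=1/(u(1-u))\in[4,\infty)$ for $u$ uniform on $(0,1)$. Then

$$G(b)=\frac12\int\log(1+by)\,\mathrm d\nu,\qquad G'(b)=\frac12\int\frac{y}{1+by}\,\mathrm d\nu,\qquad\int\log y\,\mathrm d\nu=2.$$

We prove the following statement, whose case $\eta=0$ is the inequality of Theorem 1.

**Theorem 1′.** *Under Assumption 1, for every $0\le\eta\le\mathbb E\,H(C_{T|X})$,*

$$G^{-1}\Bigl(\frac{H(C_{X,T})-\eta}{d}\Bigr)\ \ge\ G^{-1}\Bigl(\frac{H(C_T)-\eta}{d}\Bigr)+\frac{N(X)}{\sigma^2}.$$

### A.2 Auxiliary Lemmas and Propositions

**Lemma 1.** *Let $\widehat C_n$ be the empirical version of a kernel covariance operator $C$ with $H(C)<\infty$. Then $H(\widehat C_n)\to H(C)$ in $L^1$.*

*Proof.* By the strong law of large numbers, $\widehat C_n\to C$ in trace norm almost surely. Lower semicontinuity and bounded convergence give $\mathbb E(H(C)-H(\widehat C_n))_+\to0$. Concavity gives $\mathbb EH(\widehat C_n)\le H(C)$, so the expected negative part also tends to zero. ∎

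The rest of this subsection is finite-dimensional. Fix points $x_1,\dots,x_n\in\mathbb R^d$, not all equal. Let $K$ be the Gram matrix of unit vectors $\varphi_1,\dots,\varphi_n\in\mathbb R^n$. In Lemmas 2–4, $K$ is positive definite.

For a probability vector $\pi$ with positive entries, put $\bar x=\sum_i\pi_ix_i$ and

$$C(\pi)=\sum_i\pi_i\varphi_i\varphi_i^\top,\qquad H(K,\pi)=H(C(\pi)),\qquad \mathsf V(\pi)=\frac1d\sum_i\pi_i\|x_i-\bar x\|^2.$$

For $y=1/(u(1-u))$, define the error of estimating the coordinates $x_i^k$ by matrices acting on the features:

$$\mathsf M_y(\pi)=\frac1d\sum_{k=1}^d\min_{A\in\mathbb R^{n\times n}}\sum_i\pi_i\Bigl[u\|(x_i^kI-A)\varphi_i\|^2+(1-u)\|(x_i^kI-A^\top)\varphi_i\|^2\Bigr].\tag{6}$$

Transposing $A$ exchanges $u$ and $1-u$, so this depends on $u$ only through $y$.

**Lemma 2.** *Let $\rho=[\sqrt{\pi_i\pi_{i'}}K_{ii'}]$ have eigenvalues $\lambda_j>0$. Let $\xi^k_{jl}$ be the entries of $\Xi^k=\mathrm{diag}(x_i^k-\bar x^k)$ in an orthonormal eigenbasis of $\rho$, and put $w_{jl}=\frac1d\sum_k(\xi^k_{jl})^2$. Then*

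$$\mathsf V=\sum_{j,l}w_{jl}\frac{\lambda_j+\lambda_l}2,\qquad\mathsf V-\mathsf M_y=\sum_{j,l}w_{jl}\frac{\lambda_j\lambda_l}{u\lambda_j+(1-u)\lambda_l},\tag{7}$$

$$\mathsf M_y=\frac1y\sum_{j,l}w_{jl}\frac{(\lambda_j-\lambda_l)^2}{u\lambda_j+(1-u)\lambda_l}=\sum_{\lambda_j\ne\lambda_l}w_{jl}\frac{\lambda_j+\lambda_l}2\cdot\frac1{1+yc_{jl}},\tag{8}$$

*where $c_{jl}=\lambda_j\lambda_l/(\lambda_j-\lambda_l)^2$.*

*Proof.* The first identity is $\mathsf V=\frac1d\sum_k\mathrm{Tr}\,\rho(\Xi^k)^2$.

Let $\Phi$ have rows $\sqrt{\pi_i}\varphi_i^\top$, so that $\rho=\Phi\Phi^\top$ and $C(\pi)=\Phi^\top\Phi$. In the corresponding eigenbasis of $C(\pi)$, the matrix $B^k=\Phi^\top\Xi^k\Phi$ has entries $\sqrt{\lambda_j\lambda_l}\,\xi^k_{jl}$. After shifting $A$ by $\bar x^kI$, the $k$th objective in (6) becomes

$$\mathrm{Tr}\,\rho(\Xi^k)^2+\sum_{j,l}\Bigl[\bigl(u\lambda_l+(1-u)\lambda_j\bigr)A_{jl}^2-2A_{jl}B^k_{jl}\Bigr].$$

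Minimizing entry by entry and using $w_{jl}=w_{lj}$ gives (7). Both forms of (8) follow from (7), this symmetry, and the identity

$$\bigl(u\lambda_j+(1-u)\lambda_l\bigr)\bigl(u\lambda_l+(1-u)\lambda_j\bigr)=\lambda_j\lambda_l+(\lambda_j-\lambda_l)^2/y.\qquad∎$$

**Lemma 3.** *For $\beta\ge0$, let $K^\beta=K\odot[e^{-\beta\|x_i-x_{i'}\|^2/2}]$. Then*

$$\partial_\beta H(K^\beta,\pi)=\frac d2\int y\,\mathsf M_y(\pi)\,\mathrm d\nu\ \ge0,$$

*where $\mathsf M_y$ is computed from $K^\beta$.*

*Proof.* The matrix $K^\beta$ is positive definite by the Schur product theorem. We have $\partial_\beta\rho=-\frac12\sum_k[\Xi^k,[\Xi^k,\rho]]$, and so

$$\partial_\beta H=-\mathrm{Tr}(\partial_\beta\rho\,\log\rho)=\frac d2\sum_{j,l}w_{jl}(\lambda_j-\lambda_l)(\log\lambda_j-\log\lambda_l).$$

Now apply (8) together with

$$\int_0^1\frac{\mathrm du}{u\lambda_j+(1-u)\lambda_l}=\frac{\log\lambda_j-\log\lambda_l}{\lambda_j-\lambda_l},\tag{9}$$

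where the right side is $1/\lambda_j$ if $\lambda_j=\lambda_l$. ∎

We next observe an output through Gaussian noise. Let $J$ be uniform on $\{1,\dots,n\}$ and let $Y_s=sx_J+Z_s$, where $Z$ is an independent standard Brownian motion in $\mathbb R^d$. Let $\pi_s$ be the posterior of $J$ given the path up to time $s$. It has positive entries and depends only on $Y_s$. Put

$$V(s)=\mathbb E\,\mathsf V(\pi_s)>0,\qquad m_y(s)=\mathbb E\,\mathsf M_y(\pi_s)\le V(s),\qquad I_S=I(x_J;Y_S).$$

**Lemma 4.** *(a) For every $S>0$,*

$$H(K,\pi_0)-\mathbb EH(K,\pi_S)=\frac d2\int\!\!\int_0^S\bigl(V(s)-m_y(s)\bigr)\,\mathrm ds\,\mathrm d\nu,\qquad I_S=\frac d2\int_0^SV(s)\,\mathrm ds.$$

*(b) We have $m_y(s)\le m_y(0)/(1+s\,m_y(0))$. Also, $1/V(s)-s$ is nondecreasing.*

*(c) If $4\le y<y'$ and $\theta=y/y'$, then for every real $\alpha$,*

$$m_y(s)\le\frac{\alpha^2}{1-\theta}V(s)+\frac{(1-\alpha)^2}{\theta}m_{y'}(s).$$

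*Proof.* (a) The posterior satisfies the filtering equation $\mathrm d\pi_s(i)=\pi_s(i)\langle x_i-\bar x_s,\mathrm dW_s\rangle$, where $W$ is a standard Brownian motion (Liptser and Shiryaev, 2001, Chapter 9). Thus $\mathrm dC(\pi_s)=\sum_kB^k\,\mathrm dW^k_s$, with $B^k$ as in the proof of Lemma 2.

The second derivative of $H$ in a symmetric direction $B$ is

$$-\sum_{j,l}B_{jl}^2\,\frac{\log\lambda_j-\log\lambda_l}{\lambda_j-\lambda_l}.$$

By Itô's formula, (7) and (9), the drift of $H(K,\pi_s)$ is $-\frac d2\int(\mathsf V-\mathsf M_y)\,\mathrm d\nu$. The entropy and the drift are bounded, so the local martingale part has mean zero. This proves the first identity. The second is the case $K=I$, in which $\mathsf M_y=0$ and $H(K,\pi)$ is Shannon entropy.

(b) Let $A^k$ be optimal in (6) for $\pi_0$. At time $s$, use the matrix $\alpha A^k+(1-\alpha)(Y_s^k/s)I$. The noise is centered and independent of $J$, so

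$$m_y(s)\le\alpha^2m_y(0)+(1-\alpha)^2/s.$$

Minimizing over $\alpha$ gives the first claim. For $s<s'$, estimate $x_J$ by $\alpha\bar x_s+(1-\alpha)(Y_{s'}-Y_s)/(s'-s)$. The same calculation gives $1/V(s')\ge1/V(s)+s'-s$.

(c) For $c\ge0$, we have $1+yc=(1-\theta)+\theta(1+y'c)$. The Cauchy–Schwarz inequality therefore gives

$$\frac1{1+yc}\le\frac{\alpha^2}{1-\theta}+\frac{(1-\alpha)^2}{\theta(1+y'c)}.$$

Insert this into the last form of (8), use the first identity in (7), and take expectations. ∎

The next proposition is the central step. It shows that if the observation removes little entropy, then the derivative in Lemma 3 must be large.

**Proposition 2.** *Let $K$ be positive semidefinite with unit diagonal. Fix $S>0$ and put*

$$\varepsilon=e^{-2I_S/d},\qquad N_S=(1/\varepsilon-1)/S.$$

*Suppose that $0\le\beta_1<\beta_2$ and $b>0$ satisfy*

$$H(K^{\beta_2},\pi_0)-\mathbb EH(K,\pi_S)<d\,\bigl[G(b)-G(\varepsilon b)\bigr].$$

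*Then*

$$H(K^{\beta_2},\pi_0)-H(K^{\beta_1},\pi_0)\ \ge\ d\,(\beta_2-\beta_1)\,N_S\,G'(b).$$

*Proof.* By continuity, we may assume that $K$ is positive definite. Fix $\beta\in[\beta_1,\beta_2]$ and compute $m_y$ from $K^\beta$. For $r\ge0$, define

$$\psi_y(r)=\log\frac{1+yr}{1+\varepsilon yr},\qquad f_y(r)=\frac y{1+yr}.$$

The function $\psi_y$ is strictly increasing and is less than $\log(1/\varepsilon)$. By Lemma 3, it suffices to prove

$$\int y\,m_y(0)\,\mathrm d\nu\ \ge\ N_S\int f_y(b)\,\mathrm d\nu.\tag{10}$$

Lemma 3 also gives $H(K^\beta,\pi_0)\le H(K^{\beta_2},\pi_0)$ and $H(K^\beta,\pi_S)\ge H(K,\pi_S)$. The hypothesis and Lemma 4(a) therefore imply

$$\int\!\!\int_0^S(V-m_y)\,\mathrm ds\,\mathrm d\nu\ <\ \int\psi_y(b)\,\mathrm d\nu.\tag{11}$$

If $m_4(0)=0$, then every $m_y(s)$ vanishes by (8) and Lemma 4(b). The left side of (11) would then equal $\log(1/\varepsilon)$, which is impossible. Hence $m_4(0)>0$. Since $y\,m_y(0)$ is nondecreasing in $y$ by (8), the function

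$$r(y)=\sup_{y'\ge y}\frac1{y'}\Bigl(\frac{N_S}{m_{y'}(0)}-1\Bigr)_+$$

is finite and nonincreasing. Taking $y'=y$ shows that

$$y\,m_y(0)\ge N_S\,f_y(r(y)).\tag{12}$$

*Step 1: a sign change in $s$.* We claim that

$$\int_0^S(V-m_y)\,\mathrm ds\ \ge\ \psi_y(r(y))\qquad\text{for every }y\ge4.\tag{13}$$

Put $a=1/N_S$ and $\Delta(s)=V(s)-1/(a+s)$. By Lemma 4(a), $\int_0^S\Delta=0$. By Lemma 4(b), there is an $s_*\in[0,S]$ such that $\Delta\ge0$ before $s_*$ and $\Delta\le0$ after it. Every nondecreasing function $g$ on $[0,S]$ therefore satisfies

$$\int_0^Sg\,\Delta=\int_0^S\bigl(g-g(s_*)\bigr)\Delta\ \le0.\tag{14}$$

Take $y'\ge y$ such that $a'=1/m_{y'}(0)\ge a$. Put $\theta=y/y'$ and $\bar a=(1-\theta)a+\theta a'\ge a$. Apply Lemma 4(c) with $\alpha=(1-\theta)(a+s)/(\bar a+s)$, and use the bound $m_{y'}(s)\le1/(a'+s)$ from Lemma 4(b). This gives

$$m_y(s)\ \le\ \frac1{\bar a+s}+(1-\theta)\Bigl(\frac{a+s}{\bar a+s}\Bigr)^2\Delta(s).$$

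For $y'=y$, this inequality is Lemma 4(b) itself. The coefficient of $\Delta$ is nondecreasing in $s$. By (14) and the identity $a/(a+S)=\varepsilon$,

$$\int_0^S(V-m_y)\,\mathrm ds\ \ge\ \log\frac{a+S}a-\log\frac{\bar a+S}{\bar a}=\psi_y\Bigl(\frac{a'/a-1}{y'}\Bigr).$$

The left side is also at least $0=\psi_y(0)$. Taking the supremum over $y'$ proves (13).

*Step 2: a sign change in $y$.* By (11) and (13),

$$\int\bigl[\psi_y(b)-\psi_y(r(y))\bigr]\,\mathrm d\nu>0.\tag{15}$$

Hence $y_*=\inf\{y\ge4:r(y)\le b\}$ is finite. Differentiation gives

$$\omega(y,r):=-\frac{f_y'(r)}{\psi_y'(r)}=\frac{\varepsilon y}{1-\varepsilon}+\frac y{1+yr}.$$

This is positive, increasing in $y$, and decreasing in $r$. If $y>y_*$, then $r(y)\le b$ and $\omega(y,\cdot)\ge\omega(y_*,b)$ on $[r(y),b]$. If $y<y_*$, then $r(y)>b$ and $\omega(y,\cdot)\le\omega(y_*,b)$ on $[b,r(y)]$. In both cases,

$$f_y(r(y))-f_y(b)=\int_{r(y)}^b\omega(y,r)\,\psi_y'(r)\,\mathrm dr\ \ge\ \omega(y_*,b)\bigl[\psi_y(b)-\psi_y(r(y))\bigr].$$

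Integrating and using (15) gives $\int f_y(r(y))\,\mathrm d\nu\ge\int f_y(b)\,\mathrm d\nu$. Together with (12), this proves (10). ∎

### A.3 Theorem Proofs

**Proof of Theorems 1′ and 1.** Let $L(\beta)$ be the value of $H(C_{X,T})$ when the output kernel is $e^{-\beta\|x-x'\|^2/2}$. Thus $L(0)=H(C_T)$. Draw $n$ independent pairs and let $K$ be their prompt kernel matrix. By Lemma 1, $H(K^\beta,\pi_0)\to L(\beta)$ in $L^1$. Lemma 3 and continuity in $K$ then show that $L$ is nondecreasing. This settles the case $N(X)=0$, so assume $N=N(X)>0$.

For fixed $S$, we need two further limits. Let $Z$ now be an independent standard Gaussian vector, and put $X_S=X+Z/\sqrt S$.

First, mutual information is lower semicontinuous under weak convergence. Since $h(X_S)\ge h(X)$, almost surely

$$\liminf_nI_S\ \ge\ I(X;X_S)\ \ge\ \tfrac d2\log(SN).$$

Hence $\limsup_n\varepsilon\le1/(SN)$ and $\liminf_nN_S\ge N-1/S$.

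Second, let $g$ be the density of $Z/\sqrt S$. We have $\mathbb EH(K,\pi_S)=\int\hat p(z)H(\widehat C(z))\,\mathrm dz$, where the expectation is conditional on the sample and

$$\hat p(z)=\frac1n\sum_ig(z-x_i),\qquad\hat p(z)\,\widehat C(z)=\frac1n\sum_ig(z-x_i)\,\phi_T(t_i)\phi_T(t_i)^\top.$$

By the strong law and Fubini's theorem, almost surely both averages converge for almost every $z$. Lower semicontinuity, Fatou's lemma and concavity then give

$$\liminf_n\mathbb EH(K,\pi_S)\ \ge\ \mathbb EH(C_{T|X_S})\ \ge\ \mathbb EH(C_{T|X})\ \ge\ \eta.$$

Now put $b(\beta)=G^{-1}((L(\beta)-\eta)/d)$. Fix $\beta_1<\beta_2$ and $b>b(\beta_2)$. For all large $S$,

$$L(\beta_2)-\eta<d\,\bigl[G(b)-G(b/(SN))\bigr].$$

Pass to a subsequence along which the empirical entropies at $\beta_1$ and $\beta_2$ converge almost surely. The hypothesis of Proposition 2 then holds for all large $n$. Letting $n\to\infty$, then $S\to\infty$, and then $b\downarrow b(\beta_2)$ gives

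$$G(b(\beta_2))-G(b(\beta_1))\ \ge\ (\beta_2-\beta_1)\,N\,G'(b(\beta_2)).$$

Since $G'(0+)=\infty$, this forces $b(\beta)>0$ for $\beta>0$. It also gives $b'(\beta)\ge N$ wherever the derivative exists. The function $b(\cdot)$ is nondecreasing, so it is differentiable almost everywhere and

$$b(1/\sigma^2)-b(0)\ \ge\ \int_0^{1/\sigma^2}b'(\beta)\,\mathrm d\beta\ \ge\ N/\sigma^2.$$

This proves Theorem 1′.

For the equality case, let $X=T\sim\mathcal N(0,VI_d)$ and let the prompt bandwidth be $\tau$. The product kernel is Gaussian, so (3) gives $\mathcal P(T)=V/\tau^2$ and $\mathcal P(X,T)=V/\tau^2+V/\sigma^2$. ∎

**Proof of Corollary 1.** Part (a) is Theorem 1 with a constant prompt kernel.

For (b), apply Jensen's inequality to the convex function $z\mapsto\log(1+ve^z)$:

$$G(b+v)-G(b)=\frac12\int\log\Bigl(1+\frac{vy}{1+by}\Bigr)\mathrm d\nu\ \ge\ \frac12\log\bigl(1+v\,e^{2-2G(b)}\bigr).$$

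Together with (4), this gives the first claim. The second follows from $e^{2\epsilon/d}-1\le2(e-1)\epsilon/d$ and $e^2\ge4(e-1)$.

For (c), equation (2) gives $dG(c/d)=c\log(ed/c)+o(1)$, locally uniformly in $c>0$. Hence $\mathrm{Vendi}(X)\sim(ed/\kappa)^\kappa$, and the solution of $dG(b)=q\log d$ satisfies $db\to q$. By Theorem 1 with $v=\kappa/d$,

$$\log\mathrm{IV}\le d\,\bigl[G(v)+G(b)-G(v+b)\bigr]\longrightarrow(\kappa+q)\log(\kappa+q)-\kappa\log\kappa-q\log q.$$

The equality case of Theorem 1 attains this limit. ∎

**Proof of Theorem 2.** Let $\Gamma=G^{-1}$ and $F(\chi,\ell)=G(\Gamma(\chi)+e^\ell)-\chi$. We first show that $F$ is jointly convex on $[0,\infty)\times\mathbb R$.

The function $1/G'(b)$ is twice a harmonic mean of the affine functions $b+1/y$, so it is concave. Therefore $(\log\Gamma')'=(1/G')'\circ\Gamma$ is nonincreasing, and $\Gamma'$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Gamma(z)-\Gamma(\chi)=\int_\chi^z\Gamma'$ is log-concave on $\{0\le\chi<z\}$. The epigraph of $F+\chi$ is the set $\{\ell\le\log(\Gamma(z)-\Gamma(\chi))\}$, which is therefore convex.

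The output kernel is a product over coordinates. Write $W_j=(X^1,\dots,X^{j-1})$. Given $W_j$, the features of the first $j-1$ coordinates are constant. Telescoping and applying (5) gives

$$\log\mathrm{CV}=\sum_j\bigl[H(C_{W_{j+1},T})-H(C_{W_j,T})\bigr]\ \ge\ \sum_j\mathbb E\bigl[H(C_{X^j,T|W_j})-H(C_{T|W_j})\bigr].$$

Apply Theorem 1′ in dimension one, conditionally on $W_j$ and with the largest permitted $\eta$. By Jensen's inequality, the $j$th term on the right is at least $F(\chi_j,\log v_j)$, where

$$\chi_j=\mathbb EH(C_{T|W_j})-\mathbb EH(C_{T|W_{j+1}})\ \ge0.$$

If $v_j=0$, we use only that the term is nonnegative. Since $\sum_j\chi_j\le H(C_T)\le B$, the choice $b_j=\Gamma(\chi_j)$ is feasible, and the bound follows.

For attainment, let $(b_j)$ be a minimizer. The coordinates of $X$ are independent with variances $\sigma^2v_j$. Take $T=X$ and the prompt kernel

$$\exp\Bigl(-\sum_j\frac{b_j\,(t^j-t'^j)^2}{2\sigma^2v_j}\Bigr).$$

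By (3), applied in each coordinate, $H(C_T)=\sum_jG(b_j)$ and $H(C_{X,T})=\sum_jG(b_j+v_j)$. ∎

**Proof of Proposition 1.** Inequality (5) with $W=T$ gives $\mathrm{CV}\ge\mathrm{Div}$.

For the limit, represent the Gaussian prompt kernel by the features $\sqrt{g(\cdot-t)}\in L^2$, where $g$ is the $\mathcal N(0,\tau^2I/4)$ density. Measuring position in this space produces $T_\tau=T+Z_{\tau^2/4}$, where $Z$ is an independent Brownian motion. By monotonicity of relative entropy,

$$\log\mathrm{IV}=D(C_{X,T}\|C_X\otimes C_T)\ \ge\ \mathbb E\,D(C_{X|T_\tau}\|C_X).$$

By the Markov property, conditioning $X$ on $T_\tau$ is the same as conditioning it on $(T_{\tau'})_{\tau'\ge\tau}$. These $\sigma$-fields increase to $\sigma(T,Z)$ as $\tau\downarrow0$. Martingale convergence gives $C_{X|T_\tau}\to C_{X|T}$ in trace norm almost surely, along any sequence $\tau\downarrow0$. Lower semicontinuity and Fatou's lemma yield

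$$\liminf_{\tau\to0}\log\mathrm{IV}\ge H(C_X)-\log\mathrm{Div}.$$

Hence $\limsup_{\tau\to0}\mathrm{CV}\le\mathrm{Div}$. ∎

## Appendix B: Proofs for Section 5

**Lemma 5.** *Let $K_X$ be the Gram matrix of unit vectors $z_1,\dots,z_n\in\mathbb R^m$ with $|\langle z_i,z_{i'}\rangle|\le\gamma$ for $i\ne i'$. Then*

$$-\log(1+m\gamma^2)\ \le\ \log\widehat{\mathrm{CV}}-\sum_j\frac{\lambda_j}n\log\min\{\lambda_j,m\}\ \le\ \frac1e.$$

*Proof.* Let $K_T$ be the Gram matrix of unit vectors $\varphi_i$. Put $F=\sum_i\varphi_i\varphi_i^\top$, whose nonzero eigenvalues are the $\lambda_j$, and put $\rho=\frac1n\sum_i\varphi_i\varphi_i^\top\otimes z_iz_i^\top$. Then

$$\log\widehat{\mathrm{CV}}=H(\rho)-\sum_j\frac{\lambda_j}n\log\frac n{\lambda_j}.\tag{16}$$

*Lower bound.* For every positive definite $R$, monotonicity of the sandwiched Rényi divergence in its order (Müller-Lennert et al., 2013) gives

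$$\mathrm{Tr}\,\rho(\log\rho-\log R)\le\log\mathrm{Tr}\bigl[(R^{-1/2}\rho)^2\bigr].$$

Take $R=A\otimes I$ with $A=(I+\gamma^2F)/n$. We separate the diagonal terms and use $(\varphi_i^\top A^{-1/2}\varphi_i)^2\le\varphi_i^\top A^{-1}\varphi_i$:

$$\mathrm{Tr}\bigl[(R^{-1/2}\rho)^2\bigr]=\frac1{n^2}\sum_{i,i'}(\varphi_i^\top A^{-1/2}\varphi_{i'})^2\langle z_i,z_{i'}\rangle^2\ \le\ \frac1{n^2}\mathrm{Tr}\bigl[A^{-1}(F+\gamma^2F^2)\bigr]=1.$$

Thus $H(\rho)\ge-\mathrm{Tr}\,\rho\log R$, and (16) gives

$$\log\widehat{\mathrm{CV}}\ \ge\ \sum_j\frac{\lambda_j}n\log\frac{\lambda_j}{1+\gamma^2\lambda_j}\ \ge\ \sum_j\frac{\lambda_j}n\log\frac{\min\{\lambda_j,m\}}{1+\gamma^2m}.$$

*Upper bound.* Split the prompt feature space into the span of the eigenvectors of $F$ with $\lambda_j>m$ and its orthogonal complement. Delete the corresponding off-diagonal blocks of $\rho$, which cannot decrease its entropy. By subadditivity, the first block contributes at most $\sum_{\lambda_j>m}\frac{\lambda_j}n\log\frac{nm}{\lambda_j}$. The second block has rank at most $n$ and trace $\delta=\sum_{\lambda_j\le m}\lambda_j/n$. It contributes at most $\delta\log(n/\delta)\le\delta\log n+1/e$. Substituting into (16) finishes the proof. ∎

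**Proof of Theorem 3.** Write $K_X=\sum_\ell p_\ell K_\ell$, where $K_\ell$ is the Gram matrix of the vectors $x_i^{\otimes\ell}$. The mixing inequalities in Section A.1 give

$$0\ \le\ H(\tfrac1nK_X\odot K_T)-\sum_\ell p_\ell H(\tfrac1nK_\ell\odot K_T)\ \le\ H(p).$$

Now apply Lemma 5 to each $K_\ell$, with $m=d^\ell$ and $\gamma=\mu^\ell$. ∎

**Proof of Corollary 2.** Independent uniform unit vectors satisfy $\mathbb P(|\langle x,x'\rangle|>\mu)\le2e^{-d\mu^2/2}$. Take $d\mu^2=6\log n$. By a union bound, each of the two output lists fails the hypothesis of Theorem 3 with probability at most $1/n$. When both satisfy it, both log-scores lie in the interval

$$\bigl[\Lambda(K_T)-\log(1+6\log n),\ \Lambda(K_T)+1/e\bigr]$$

for every $K_T$. ∎
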